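# Nearly exact sample sizes for sequential multiple testing of Brownian streams with prior information on the number of signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous testing of $K$ pairs of simple hypotheses when the corresponding independent streams can be paused and resumed separately. The familywise errors of types I and II must be below $\alpha$ and $\beta$, and the cost is the expected total sample size, averaged over configurations with the same number of signals. For identical Brownian streams and small error levels, we determine the optimal cost up to a factor $1+O(\alpha+\beta)$, both when the number of signals is known and when nothing is known about it. When lower and upper bounds on this number are given, we determine the whole region of achievable costs up to a factor $1+O(\sqrt{\alpha+\beta})$. All constants are explicit and independent of $K$. Expressed in Kullback–Leibler information, the lower bounds hold for arbitrary independent streams with locally equivalent laws. They rest on a convex-order inequality that every adaptive sampling rule satisfies. The upper bounds extend, up to an additive constant per stream, to i.i.d. Gaussian observations and to i.i.d. observations with bounded log-likelihood ratios and equal information numbers.

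## 1. Introduction

For one pair of simple hypotheses, Wald (1945) gave a lower bound on the expected sample size which his test attains when there is no overshoot. The optimal performance is therefore known at the error levels that are actually used, and not only in the limit.

Much less is known for multiple testing. De and Baron (2012) and Bartroff and Song (2014) constructed sequential procedures that control both familywise error probabilities. Song and Fellouris (2017) incorporated prior information on the number of signals and proved first-order optimality when all streams stop together. Liu and Song (2026) sharpened this to a bounded excess sample size, with a bound that depends on $K$.

Song and Fellouris left open the case in which streams stop at different times. Under various sampling constraints, first-order solutions are available in Cohen and Zhao (2015), Tsopelakos and Fellouris (2023) and Xing and Fellouris (2025, 2026). Malloy and Nowak (2014) found the leading order for sparse problems with many streams. For a single signal among Brownian streams the problem goes back to Zigangirov (1966). It was reopened by Ernst, Rogers and Zhou (2020) and has recently been solved exactly [FTL]. For several signals, or an uncertain number of them, we know of no counterpart to Wald's formula. First-order approximations are a poor substitute, since their relative error decays only logarithmically in the error level and deteriorates with $K$.

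The main contribution of this work is such a counterpart, for Brownian streams that may be paused and resumed. Let $D$ be the information per unit time and $H_s=1+1/2+\dots+1/s$. Suppose that there are $s$ signals and that $\alpha=\beta$ is small. We show that $D$ times the minimal expected total sample size, averaged over the positions of the signals, is approximately

$$
s\log\frac{s(K-s)}{\alpha}+(K-2s)H_s\qquad\text{if } s \text{ is known and } 1\le s\le K/2, \tag{1}
$$

$$
s\log\frac{K-s+1}{\alpha}+(K-s)H_s\qquad\text{if the bounds are } \ell<u<K \text{ and } s=u, \tag{2}
$$

$$
s\log\frac{K-s+1}{\alpha}+(K-s)\log\frac{s+1}{\alpha}\qquad\text{if } \ell<s<u, \text{ or nothing is known.} \tag{3}
$$

The relative error is $O(\alpha)$ with exact or no prior information, and $O(\sqrt\alpha)$ otherwise, uniformly in $K,s,\ell,u$. In particular, for fixed $K$ the additive error tends to zero. At this precision, one procedure cannot in general be optimal for all $s$ between the bounds. We determine the resulting trade-off, also for $\alpha\ne\beta$.

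The harmonic numbers do not come from the usual comparison of two hypotheses. They are the price of searching: a noise stream cannot be set aside until the unluckiest signal has been told apart from it. Theorem 4.1 makes this precise for every sampling rule.

Section 2 formulates the problem. Section 3 presents the procedures and their error control. Section 4 contains the lower bounds and the optimality theorems. Section 5 gives a numerical illustration and Section 6 concludes. Two auxiliary lemmas are in the Appendix.

## 2. Problem formulation

There are $K\ge2$ independent streams. Stream $k\in[K]$ has law $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal), and these laws are equivalent on every finite horizon. We write $\mathsf P_A$ for the joint law when $A$ is the set of signals. The set $A$ is known to belong to a class $\mathcal P$, which is one of

$$
\mathcal P_m=\{A:|A|=m\},\quad 1\le m<K,\qquad\qquad \mathcal P_{\ell,u}=\{A:\ell\le|A|\le u\},\quad 0\le\ell<u\le K.
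$$

A *procedure* works in steps. In each step it selects a stream, using the past observations and possibly randomization. It then reads this stream, from where it was left, up to a stopping time that is finite under both hypotheses. After a number of steps that is $\mathsf P_A$-a.s. finite for each $A\in\mathcal P$, it reports a set $d\in\mathcal P$. The class $\Delta_{\alpha,\beta}(\mathcal P)$ consists of the procedures with

$$
\mathsf P_A(d\setminus A\neq\emptyset)\le\alpha,\qquad \mathsf P_A(A\setminus d\ne\emptyset)\le\beta\qquad\text{for all }A\in\mathcal P .
$$

Let $T^k$ be the amount of data read from stream $k$, let $\lambda^k$ be its log-likelihood ratio, and put $L^k=e^{\lambda^k}$. The information used when there are $s$ signals is

$$
J_s=\binom Ks^{-1}\sum_{|A|=s}\mathsf E_A\Big[\sum_{k\in A}\lambda^k-\sum_{j\notin A}\lambda^j\Big].
$$

### 2.1. Assumptions and notation

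In the *Brownian model*, each log-likelihood ratio process is a Brownian motion with variance $2D$ per unit time. Its drift is $D$ for a signal and $-D$ for noise. Our criterion is

$$
N_s=D\binom Ks^{-1}\sum_{|A|=s}\mathsf E_A\Big[\sum_kT^k\Big],
$$

and $N_s^*(\mathcal P)$ is its infimum over $\Delta_{\alpha,\beta}(\mathcal P)$. By Wald's identity, $J_s=N_s$ whenever $N_s<\infty$. The same holds for i.i.d. observations whose two Kullback–Leibler numbers both equal $D$. The procedures we propose treat the streams symmetrically, so all results remain true if the average over $A$ is replaced by the maximum.

We set $\varepsilon=\alpha+\beta$ and $\gamma=\alpha\wedge\beta$. By *reflection* we mean exchanging the roles of signal and noise. It maps $\lambda^k$ to $-\lambda^k$, $s$ to $K-s$, $(\ell,u)$ to $(K-u,K-\ell)$, and $(\alpha,\beta)$ to $(\beta,\alpha)$.

### 2.2. Benchmarks

For a known number $m\le K/2$ of signals, the benchmark is

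$$
\Theta_m=mc+(K-2m)H_m,\qquad c=\log\frac{m(K-m)}{\gamma}.
$$

For $m>K/2$ we put $\Theta_m=\Theta_{K-m}$.

For the class $\mathcal P_{\ell,u}$ we need an auxiliary function. Let $1\le u<K$, and let $\xi$ be the minimum of $u$ independent uniform variables on $(0,1)$, so that $\mathsf E\log(1/\xi)=H_u$. Define $\Phi_u(p,\rho)$ as the infimum of $\mathsf E[ub+(K-u)a]$ over integrable random variables $a,b$ such that

$$
e^{-a}\le\xi,\qquad (K-u+1)\,\mathsf Ee^{-b}\le p,\qquad u(K-u)\,\mathsf Ee^{-a-b}\le\rho .
$$

The value is $\infty$ if $p\rho=0$. The function $\Phi_u$ is nonincreasing in both arguments, and shifting $b$ shows that $\Phi_u(\kappa p,\kappa\rho)=\Phi_u(p,\rho)-u\log\kappa$ for $\kappa>0$. Computing it requires solving one scalar equation.

**Lemma 2.1.** *Let $p,\rho>0$. There are $\theta>0$ and $t\ge0$ such that*

$$
x_0=\frac{K-u}{t(2u-K)^+}\in(0,\infty],\qquad z(x)=\frac1{\theta\,(1+t(x\wedge x_0))}
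$$

*satisfy*

$$
(K-u+1)\,\mathsf Ez(\xi)=p,\qquad u(K-u)\,\mathsf E[(\xi\wedge x_0)z(\xi)]\le\rho, \tag{4}
$$

*with equality in the second relation if $t>0$. The function $h(x)=-u\log z(x)-(K-u)\log(x\wedge x_0)$ is convex, satisfies $0\le-xh'(x)\le K-u$, and $\Phi_u(p,\rho)=\mathsf Eh(\xi)$. Moreover,*

$$
\Phi_u(p,\rho)\ge u\log\frac{K-u+1}{p}+(K-u)H_u, \tag{5}
$$

*with equality if and only if $\rho/p\ge r_u:=\dfrac{u(K-u)}{(u+1)(K-u+1)}$.*

*Proof.* The ratio $R(t)=\mathsf E[(\xi\wedge x_0)z(\xi)]/\mathsf Ez(\xi)$ does not depend on $\theta$. It is continuous in $t$, and $R(0)=1/(u+1)$. It tends to $0$ as $t\to\infty$: if $2u>K$ then $R(t)\le x_0$, and otherwise $1/R(t)\ge\mathsf E[t/(1+t\xi)]\to\mathsf E[1/\xi]=\infty$.

Take the smallest $t$ with $R(t)\le\rho(K-u+1)/(pu(K-u))$, and choose $\theta$ from the first relation in (4). Then (4) holds as stated, and $t=0$ exactly when $\rho/p\ge r_u$. Taking expectations in $\theta(1+t(\xi\wedge x_0))z(\xi)=1$ gives

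$$
\frac{\theta p}{K-u+1}+\frac{\theta t\rho}{u(K-u)}=1. \tag{6}
$$

Let $g(x)=u\log(\theta(1+tx))-(K-u)\log x$ and $q=tx/(1+tx)$. Then $xg'=uq-(K-u)$ and $x^2g''=K-u-uq^2$, while $uq\le K-u$ exactly when $x\le x_0$. Since $h(x)=g(x\wedge x_0)$, the stated properties of $h$ follow, and $h\le g$.

For real $a,b$ put $w=\theta(1+te^{-a})e^{-b}$. Then

$$
ub+(K-u)a=g(e^{-a})-u\log w\ \ge\ h(e^{-a})+u(1-w). \tag{7}
$$

Feasible $a,b$ have $\mathsf Ew\le1$ by (6), so their cost is at least $\mathsf Eh(\xi)$. This value is attained by $e^{-a}=\xi\wedge x_0$, $e^{-b}=z(\xi)$.

Finally, (5) is Jensen's inequality. Equality requires the minimizer to have $e^{-a}=\xi$ and $e^{-b}=p/(K-u+1)$, and this pair is feasible exactly when $\rho/p\ge r_u$. ∎

We call the size $u$ *constrained* if $u<K$, and the size $\ell$ *constrained* if $\ell>0$. All other sizes in $[\ell,u]$ are *free*.

A *split* is a pair $\boldsymbol\rho=(\rho_\ell,\rho_u)\in[0,\gamma]^2$, with $\rho_\ell=0$ if $\ell=0$ and $\rho_u=0$ if $u=K$. It specifies how much error probability is spent, at the two extreme sizes, on exchanging one signal with one noise stream. Put

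$$
\alpha_s=\alpha-\rho_\ell\mathbf 1\{s=\ell+1\},\qquad\beta_s=\beta-\rho_u\mathbf 1\{s=u-1\}.
$$

The benchmark is

$$
\Psi_s(\boldsymbol\rho)=\begin{cases}
s\log\dfrac{K-s+1}{\alpha_s}+(K-s)\log\dfrac{s+1}{\beta_s},& s\text{ free},\\[2mm]
\Phi_u(\alpha_u,\rho_u),& s=u<K,\\[1mm]
\Phi_{K-\ell}(\beta_\ell,\rho_\ell),& s=\ell>0 .
\end{cases}
$$

## 3. Proposed procedures

Throughout this section we work in the Brownian model. Both procedures maintain a window $(-y,v)$, with *floor* $-y$ and *ceiling* $v$, starting from $y=v=\delta$.

In each round, every stream is read until its log-likelihood ratio is on the floor or on the ceiling. Let $n$ be the number of streams on the ceiling. The procedure then either stops and reports these $n$ streams, or increases one of $y,v$ by $\delta$. Since the windows are nested, each stream ends each round at its first exit from the current window.

Fix $A$ with $|A|=s$. Let $-Y$ be the lowest value ever taken by a signal, and $V$ the highest value ever taken by a noise stream, over the entire infinite paths. Then $Y$ and $V$ are independent maxima of $s$ and $K-s$ standard exponential variables, an empty maximum being $0$. Thus $\xi=e^{-Y}$ is the minimum of $s$ uniforms. We will repeatedly use that

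$$
\text{a signal on the floor implies } y\le Y,\qquad\text{a noise stream on the ceiling implies } v\le V. \tag{8}
$$

Applying Wald's identity after each round and then monotone convergence gives, for the final window,

$$
N_s\le s\,\mathsf E_Av+(K-s)\,\mathsf E_Ay. \tag{9}
$$

### 3.1. Known number of signals

By reflection we may assume $m\le K/2$. Take $\delta=\gamma$. The rule is:

- if $n<m$, increase $y$;
- if $n=m$ and $y+v\ge c$, stop;
- otherwise, increase $v$.

The stopping criterion is the gap rule of Song and Fellouris (2017). The sampling is a discretized form of the policy of Cohen and Zhao (2015), which observes the stream of rank $m$.

**Theorem 3.1.** *In the Brownian model, this rule belongs to $\Delta_{\alpha,\beta}(\mathcal P_m)$.*

*Proof.* By (8), $y\le Y+\delta$ and $v\le(V\vee c)+\delta$, so the rule terminates. The error bound is that of Song and Fellouris. An error requires $\lambda^j-\lambda^k\ge c$ for some $k\in A$ and $j\notin A$. For each of the $m(K-m)$ pairs this has probability at most $e^{-c}$, because $\mathsf E_A[L^j/L^k]\le1$. ∎

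### 3.2. Lower and upper bounds on the number of signals

Set

$$
\eta=\varepsilon\ \text{ if }(\ell,u)=(0,K),\qquad\eta=\sqrt\varepsilon\ \text{ otherwise},
$$

and assume $\eta\le1/16$. Take $\delta=\eta$ and $\kappa=1-8\eta$. Given a split, we use the modified levels

$$
\alpha_n'=\kappa\alpha_n+\eta\alpha,\qquad\beta_n'=\kappa\beta_n+\eta\beta,\qquad\rho_\ell'=\kappa\rho_\ell+\eta\gamma,\qquad\rho_u'=\kappa\rho_u+\eta\gamma.
$$

Each count $n\in[\ell,u]$ has a *ceiling condition* and a *floor condition*.

- For free $n$ they are $(K-n+1)e^{-v}\le\alpha_n'$ and $(n+1)e^{-y}\le\beta_n'$, respectively.
- For $n=u<K$, take $z$ and $x_0$ from Lemma 2.1 with $(p,\rho)=(\alpha_u',\rho_u')$, and let $x_1=1/(2u\eta)$. The two conditions are
$$
e^{-v}\le e^{-f(y)}:=z(e^{-y})\wedge\frac{\eta}{K-u+1},\qquad\qquad e^{-y}\le x_0\wedge x_1. \tag{10}
$$
- For $n=\ell>0$ they are obtained from (10) by reflection, which also exchanges floor and ceiling.

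After each round, the rule is as follows.

1. If $n>u$, increase $v$. If $n<\ell$, increase $y$.
2. If $\ell\le n\le u$ and both conditions hold, stop. If only the floor condition holds, increase $v$. If only the ceiling condition holds, increase $y$.
3. If neither holds and $n$ is constrained, increase $v$ when $n=u$ and $y$ when $n=\ell$.
4. If neither holds, $n$ is free and $y\wedge v<\log8$, increase the smaller of $y,v$ (take $v$ in a tie).
5. In the remaining case, increase $v$ if $(K-n+1)e^{-v}\ge(n+1)e^{-y}$, and $y$ otherwise.

We record three properties of (10). First, the definition of $x_0$ gives

$$
0\le-f'\le1\wedge\frac{K-u}u\quad\text{a.e.} \tag{11}
$$

Second, if $x_0<\infty$ then $t>0$, and (4) gives $\eta\gamma\le\rho_u'\le ux_0\alpha$. Since $\gamma/\alpha\ge\beta$,

$$
x_0\wedge x_1\ge\eta\beta/u. \tag{12}
$$

Third, $\mathsf P(\xi>x_1)\le2\eta\le1/2$ and $z$ is nonincreasing, so $z(x_1)\le2\mathsf Ez(\xi)$. As $xz(x)$ is nondecreasing, stopping with $n=u$ implies

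$$
\sigma:=u(K-u)e^{-v-y}\le u(K-u)x_1z(x_1)\le\alpha/\eta\le\eta. \tag{13}
$$

**Theorem 3.2.** *In the Brownian model with $\eta\le1/16$, this rule belongs to $\Delta_{\alpha,\beta}(\mathcal P_{\ell,u})$ for every split.*

*Proof.* When $\ell\le n\le u$, a coordinate is increased only if its condition fails, and hence only below a deterministic level. For other $n$, (8) applies. So the rule terminates.

Fix $|A|=s$. Let $\pi(i,r)$ be the probability of exactly $i$ false positives and $r$ false negatives. It vanishes unless $n=s+i-r\in[\ell,u]$. In that case, symmetry and a change of measure give, for any $C$ of size $n$,

$$
\pi(i,r)=\binom{K-s}i\binom sr\,\mathsf E_C[e^{-iv-ry};d=C].
$$

Since $\binom{a+i}{i}\le(a+1)^i$, the product of binomial coefficients is at most $(K-n-r+1)^i(n-i+1)^r$. For free $n$ it follows that

$$
\pi(i,r)\le(\alpha_n')^i(\beta_n')^r. \tag{14}
$$

Now let $n=u<K$, so that $i\ge r$. Put $p=(K-u+1)e^{-v}$, which is at most $\eta$. The same bound gives $\pi(i,r)\le\mathsf E_C[p^{i-r}\sigma^r;d=C]$. We estimate the means of $p$ and $\sigma$, with $Y$ and $\xi$ now referring to $C$.

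Consider the first round with count $u$ in which the ceiling condition holds. Before it, $y$ was increased only at counts below $u$, so $y\le Y+\delta$ in this round. By (11), the final ceiling is at least $f(Y)-\delta$. Hence

$$
\mathsf E_C[p;d=C]\le e^\delta\alpha_u'\le\alpha_u'/(1-\eta).
$$

On $\{d=C\}$, no signal has reached $-y$ at termination. The conditional probability that one ever does is at most $ue^{-v-y}\le\eta$. If none does, then $e^{-y}\le\xi\wedge x_0$, and so $e^{-v-y}\le(\xi\wedge x_0)z(\xi)$. By (4),

$$
\mathsf E_C[\sigma;d=C]\le\rho_u'/(1-\eta).
$$

Together with $p,\sigma\le\eta$, these estimates give, for $n=u<K$ and $i\ge1$,

$$
\pi(i,0)\le\frac{\alpha_u'\eta^{i-1}}{1-\eta},\qquad\pi(i,r)\le\frac{\rho_u'\eta^{i-1}}{1-\eta}\quad(r\ge1). \tag{15}
$$

By (14), (15) and the reflection of (15), every term with $i\ge1$ satisfies $(1-\eta)\pi(i,r)\le\alpha\eta^{(i\vee r)-1}$. The terms with $i\vee r\ge2$ therefore contribute at most

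$$
\frac{\alpha}{1-\eta}\sum_{q\ge2}2q\,\eta^{q-1}\le\frac{5\eta\alpha}{1-\eta}
$$

to the type I error probability.

For the two remaining terms, $(1-\eta)(\pi(1,0)+\pi(1,1))$ is at most $(\kappa+\eta)\alpha+\eta\alpha$ if $s$ is free, at most $\alpha_{\ell+1}'+\rho_\ell'$ if $s=\ell>0$, and at most $\rho_u'$ if $s=u<K$. Each of these is at most $(\kappa+2\eta)\alpha$. The type I error probability is thus at most $\alpha(\kappa+7\eta)/(1-\eta)=\alpha$. The type II bound follows by reflection. ∎

## 4. Non-asymptotic optimality

### 4.1. A lower bound on the optimal performance

In this subsection the streams are arbitrary, as in Section 2. Under $\mathsf P^s$, the set $A$ is uniform among sets of size $s$ and the data have law $\mathsf P_A$. In addition, $k\in A$ and $j\notin A$ are chosen uniformly, independently of the data. With $b=\lambda^k$, $a=-\lambda^j$ and $G=\{d=A\}$, we have

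$$
J_s=\mathsf E^s[sb+(K-s)a].
$$

A change of measure shows that $e^{-a}$, $e^{-b}$ and $e^{-a-b}$ have means at most one. It also gives the following identities, whenever the sizes involved are allowed by $\mathcal P$:

$$
\begin{aligned}
(K-s+1)\,\mathsf E^s[e^{-b};G]&=\mathsf P^{s-1}(d\text{ is }A\text{ with one element added}),\\
(s+1)\,\mathsf E^s[e^{-a};G]&=\mathsf P^{s+1}(d\text{ is }A\text{ with one element removed}),\\
s(K-s)\,\mathsf E^s[e^{-a-b};G]&=\mathsf P^{s}(d\text{ is }A\text{ with one element exchanged}).
\end{aligned} \tag{16}
$$

For example, $\mathsf E_A[e^{-\lambda^k};d=A]=\mathsf P_{A\setminus\{k\}}(d=A)$, and the pair $(A\setminus\{k\},k)$ under $\mathsf P^s$ has the law of $(A,j)$ under $\mathsf P^{s-1}$.

When size $s+1$ is excluded, the second identity is unavailable. The next theorem takes its place. It makes no reference to the decision.

**Theorem 4.1.** *Let $1\le s<K$, and consider any procedure that terminates when there are $s$ signals. Let $U_1,\dots,U_K$ be independent uniforms, independent of everything else, and put*

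$$
\Xi=L^j\wedge\min_{i\in A}U_iL^i,\qquad\xi=\min_{i\le s}U_i.
$$

*Then $\mathsf E^sh(\Xi)\ge\mathsf Eh(\xi)$ for every nonincreasing convex $h$ on $(0,\infty)$ that is bounded below.*

*Proof.* First truncate the procedure after a fixed number of steps. Fix $x\ge0$ and a set $B$ with $|B|=s+1$. For $j\in B$ and $A=B\setminus\{j\}$, integrating out the uniforms and changing measure gives

$$
\mathsf E_A(\Xi-x)^+=\mathsf E_\emptyset\int_x^\infty\mathbf 1\{L^j>w\}\prod_{i\in A}(L^i-w)^+\,dw.
$$

Summed over $j\in B$, the integrand is the derivative of $-\prod_{i\in B}(L^i-w)^+$. Therefore

$$
\sum_{j\in B}\mathsf E_{B\setminus\{j\}}(\Xi-x)^+=\mathsf E_\emptyset\prod_{i\in B}(L^i-x)^+. \tag{17}
$$

In each step at most one factor of this product changes. That factor is a convex function of a $\mathsf P_\emptyset$-martingale, and the other factors are nonnegative. The product is thus a submartingale, and a martingale when $x=0$. So (17) is at least $((1-x)^+)^{s+1}=(s+1)\mathsf E(\xi-x)^+$, with equality at $x=0$.

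Average over $B$ and use $(x-\Xi)^+=(\Xi-x)^+-\Xi+x$. This yields

$$
\mathsf E^s(x-\Xi)^+\ge\mathsf E(x-\xi)^+ .
$$

Bounded convergence removes the truncation. Every $h$ in the statement is a constant plus a nonnegative mixture of the functions $(x-\cdot)^+$. ∎

*Remark.* The use of separately convex functions for martingales that move one coordinate at a time goes back at least to Aumann and Hart (1986). For $s=1$ the theorem is related to the optimality of myopic sampling proved by Feldman (1962) and Rodman (1978).

For a reliable procedure, $\Xi$ rarely differs from $L^j$.

**Lemma 4.2.** *In the setting of Theorem 4.1, suppose that $|d|\le s$ and $\mathsf P^s(G^c)\le\epsilon\le1$. If $h$ is convex and $0\le-xh'(x)\le1$, then*

$$
\mathsf E^sh(L^j)\ge\mathsf Eh(\xi)-\epsilon\left[2H_s+\frac{1+s+s\log((K-s)/\epsilon)}{K-s}\right].
$$

*Proof.* Apply Theorem 4.1 to $h(\cdot\wedge M)$ and let $M\to\infty$, using $\mathsf E^s\log^+(L^j/M)\le1/M$. This gives

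$$
\mathsf E^sh(L^j)\ge\mathsf Eh(\xi)-\mathsf E^s\log(L^j/\Xi).
$$

Let $R=\sum_{i\in A}L^j/L^i$. By a union bound over the uniforms, the conditional mean of $\log(L^j/\Xi)$ is at most

$$
\phi(R)=\int_0^\infty(1\wedge Re^{-w})\,dw,
$$

which equals $R$ for $R\le1$ and $1+\log R$ for $R>1$. The function $\phi$ is concave and increasing, with $\phi(0)=0$. Hence $\mathsf E^s[\phi(R);\Gamma]\le q\,\phi(r/q)$ whenever $\mathsf P^s(\Gamma)\le q$ and $\mathsf E^s[R;\Gamma]\le r$. We split into three events.

- On $G$, the bound $\phi(R)\le R$ and (16) give a contribution of at most $\epsilon/(K-s)$.
- On $G^c\cap\{j\notin d\}$, take $q=\epsilon$. Exchanging $j$ and $k$ gives $\mathsf E^s[R;j\notin d]=s\,\mathsf P^s(k\notin d)\le s\epsilon$. The contribution is at most $\epsilon(1+\log s)\le2\epsilon H_s$.
- On $\{j\in d\}$, take $q=\epsilon s/(K-s)$ and $r=s$. The contribution is at most $q(1+\log((K-s)/\epsilon))$. ∎

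**Theorem 4.3.** *Consider arbitrary independent streams with locally equivalent laws.*

*(i) If $\gamma\le1/10$, every procedure in $\Delta_{\alpha,\beta}(\mathcal P_m)$ satisfies $J_m\ge(1-5\gamma)\Theta_m$.*

*(ii) If $\eta\le1/16$, then for every procedure in $\Delta_{\alpha,\beta}(\mathcal P_{\ell,u})$ there is a split $\boldsymbol\rho$ such that $J_s\ge(1-3\eta)\Psi_s(\boldsymbol\rho)$ for all $\ell\le s\le u$.*

*Proof.* (i) Assume $m\le K/2$, and write $J_m=m\mathsf E^m(a+b)+(K-2m)\mathsf E^ma$. Since $|d|=m$, every error is of both types, so $\mathsf P^m(G^c)\le\gamma$. By (16) and Lemma A.1, $\mathsf E^m(a+b)\ge(1-3\gamma)c$. By Lemma 4.2 with $h=-\log$, and since $c\ge2$,

$$
(K-2m)\mathsf E^ma\ge(K-2m)H_m-\gamma\,[2(K-2m)H_m+2mc].
$$

Adding the two bounds proves (i).

(ii) Let $\rho_\ell$ and $\rho_u$ be the probabilities of exactly one exchange under $\mathsf P^\ell$ and $\mathsf P^u$. An exchange is an error of both types, so this is a split. It is also disjoint from adding or removing one element. Hence the first two expressions in (16) are at most $\alpha_s$ and $\beta_s$. Moreover, $\mathsf P^s(G^c)\le\varepsilon$.

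For free $s$, Lemma A.1 applied to $b$ and to $a$ gives $J_s\ge(1-3\varepsilon)\Psi_s$.

Let $s=u<K$. By (16), $\alpha_u$ and $\rho_u$ are positive. Take $h$ and $w$ from Lemma 2.1 and its proof, with $(p,\rho)=(\alpha_u,\rho_u)$. On $G$ we use (7), noting that $\mathsf E^u[w;G]\le1$ by (6) and (16). On $G^c$ we use

$$
h(e^{-a})\le h(1)+(K-u)a^+\le\Psi_u+(K-u)a^+,
$$

which implies $ub+(K-u)a\ge h(e^{-a})-\Psi_u-ub^--(K-u)a^-$. With Lemma A.1 we obtain

$$
J_u\ge\mathsf E^uh(L^j)-u\varepsilon-\varepsilon\Psi_u-K\varepsilon(1+\log(1/\varepsilon)).
$$

Lemma 4.2, applied to $h/(K-u)$, and (5) give $\mathsf E^uh(L^j)\ge(1-3\varepsilon)\Psi_u$. By (5) we also have $\Psi_u\ge K$. Therefore

$$
J_u\ge\big(1-\varepsilon(6+\log(1/\varepsilon))\big)\Psi_u\ge(1-\sqrt\varepsilon)\Psi_u,
$$

because $\varepsilon\le1/256$. The case $s=\ell>0$ follows by reflection. ∎

### 4.2. Optimality of the proposed procedures

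#### 4.2.1. Known number of signals

**Theorem 4.4.** *In the Brownian model with $\gamma\le1/10$, the cost $N_m$ of the rule in Section 3.1 satisfies, for all $1\le m<K$,*

$$
(1-5\gamma)\,\Theta_m\le N_m^*(\mathcal P_m)\le N_m\le(1+4\gamma)\,\Theta_m.
$$

*Proof.* Only the last inequality remains to be shown. Let $m\le K/2$ and $f(y)=c-y$, and let $M_f$ be as in Lemma A.2. Whenever $v$ is increased, either a noise stream is on the ceiling, or all signals are on it and $v<f(y)$. So the final ceiling satisfies

$$
v\le\delta+(V\vee M_f)\le\delta+c-Y+(V+Y-c)^++(M_f-f(Y)^+)^+.
$$

Both $Y-\log m$ and $V-\log(K-m)$ are stochastically smaller than a standard exponential variable. By independence,

$$
\mathsf E_A(V+Y-c)^+\le\gamma(2+\log(1/\gamma))\le2\gamma c.
$$

By Lemma A.2, the last term in the bound on $v$ has mean at most $mce^{-c}\le\gamma c$. Also $\mathsf E_Ay\le H_m+\delta$. Now (9) gives $N_m\le\Theta_m+3\gamma mc+K\gamma$, and $K\le\Theta_m$ because $c\ge2$. ∎

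#### 4.2.2. Lower and upper bounds on the number of signals

Here the window is steered by the current count, which may be wrong. The next lemma shows that a wrong count rarely pushes the ceiling too high, uniformly in $K$.

**Lemma 4.5.** *Consider the rule of Section 3.2 under $A\in\mathcal P_{\ell,u}$ with $|A|=s\ge1$. There is a random variable $Z\ge0$ with $\mathsf E_AZ\le8\eta(1+\log(1/\alpha))$ such that*

$$
v\le\log\frac{K-s+1}\eta+Z
$$

*in every round after which $v$ is increased and in which the set on the ceiling differs from $A$.*

*Proof.* Let $U_{(1)}\le\dots\le U_{(s)}$ be the ordered all-time minima of the likelihood ratios of the signals. These are uniform order statistics. Define

$$
W=\max\Big\{8,\ \frac{e^V}{K-s+1},\ \max_{i:\,U_{(i)}\le1/8}\frac{i+1}{(s+1-i)U_{(i)}}\Big\}.
$$

We claim that $\mathsf P_A(W\ge w)\le8/w$. It suffices to consider $w>8$.

- The term involving $V$ contributes at most $1/w$.
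- For $i\le(s+1)/2$ we have $(i+1)/(s+1-i)\le4i/s$. The inequality of Simes (1986), $\mathsf P(U_{(i)}\le ix/s\text{ for some }i)\le x$, bounds the contribution of these indices by $4/w$.
- Let $i_0\ge s/2+1$ be the smallest remaining index, if there is one. The remaining indices can contribute only if $U_{(i_0)}\le x:=\frac18\wedge\frac{s+1}w$. This has probability at most $2^sx^{i_0}\le2^{-s/2}x\le2/w$.

This proves the claim. Hence $Z=\mathbf 1\{W\ge1/\eta\}\log(\eta W/\alpha)$ satisfies the stated bound on its mean.

Now take a round as in the statement. It is enough to show that either $e^v\le(K-s+1)W$, or else $W\ge1/\eta$ and $e^v\le(K-s+1)W/\alpha$.

If a noise stream is on the ceiling, then $v\le V$ and we are done. Otherwise $n=s-i$, where $i\ge1$ signals are on the floor, and so $U_{(i)}\le e^{-y}$. We have $\ell\le n<u$ and $K-n+1\le(K-s+1)(i+1)$. Consequently,

$$
y\ge\log8\quad\Longrightarrow\quad\frac{K-n+1}{n+1}\,e^y\le(K-s+1)W. \tag{18}
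$$

If neither condition holds, then $v$ is increased by item 4 or item 5 of the rule. Item 4 gives $e^v\le8$. Item 5 and (18) give $e^v\le(K-s+1)W$.

If the floor condition holds, then $(n+1)e^{-y}\le\eta$. By (18), $(K-n+1)/\eta\le(K-s+1)W$, and in particular $W\ge1/\eta$. Since the ceiling condition fails, $e^v\le(K-n+1)/(\eta\alpha)$. This uses $\alpha_n'\ge\eta\alpha$ for free $n$, and the reflection of (12) for $n=\ell>0$. Thus $e^v\le(K-s+1)W/\alpha$. ∎

**Theorem 4.6.** *Consider the Brownian model with $0\le\ell<u\le K$ and $\eta\le1/16$. For every split $\boldsymbol\rho$, the rule of Section 3.2 satisfies*

$$
N_s\le(1+16\eta)\,\Psi_s(\boldsymbol\rho)\qquad\text{for all }\ell\le s\le u.
$$

*Conversely, for every procedure in $\Delta_{\alpha,\beta}(\mathcal P_{\ell,u})$ there is a split $\boldsymbol\rho$ such that*

$$
N_s\ge(1-3\eta)\,\Psi_s(\boldsymbol\rho)\qquad\text{for all }\ell\le s\le u.
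$$

*Proof.* The converse follows from Theorem 4.3(ii). For the upper bound, note that $\log(1/\kappa)\le12\eta$.

Let $s\ge1$ be free. When the set on the ceiling is $A$, the ceiling is raised only from below $\log((K-s+1)/\alpha_s')$. This level is at least $\log((K-s+1)/\eta)$. By Lemma 4.5,

$$
\mathsf E_Av\le\delta+\log\frac{K-s+1}{\kappa\alpha_s}+\mathsf E_AZ\le\log\frac{K-s+1}{\alpha_s}+21\eta+8\eta\log\frac1\alpha .
$$

Since $\log(1/\alpha)\ge\log16>21/8$, this is at most $(1+16\eta)\log((K-s+1)/\alpha_s)$. For free $s<K$, reflection gives the corresponding bound on $\mathsf E_Ay$. Then (9) proves the claim for all free sizes.

Let $s=u<K$. By (8) and (10),

$$
y\le\delta-\log(\xi\wedge x_0\wedge x_1)\le\delta-\log(\xi\wedge x_0)+\xi/x_1,
$$

so that $\mathsf E_Ay\le-\mathsf E\log(\xi\wedge x_0)+3\eta$.

Since $f\ge\log((K-u+1)/\eta)>0$, Lemma 4.5 gives

$$
v\le\delta+f(Y)+Z+(M_f-f(Y))^+.
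$$

By Lemma A.2 and (11), the last term has mean at most $(K-u)\int_0^\infty e^{-f(y)-y}dy\le\eta$. Further,

$$
f(Y)\le-\log z(\xi)+(K-u+1)z(\xi)/\eta,
$$

and the second summand has mean at most $\alpha/\eta\le\eta$. Inserting these bounds into (9) and using Lemma 2.1,

$$
N_u\le\Phi_u(\alpha_u',\rho_u')+u\eta\,(11+8\log(1/\alpha))+3\eta(K-u).
$$

Finally, $\Phi_u(\alpha_u',\rho_u')\le\Phi_u(\kappa\alpha_u,\kappa\rho_u)\le\Psi_u+12\eta u$. By (5) and $\log(1/\alpha)\ge\log256$, the total excess is at most $16\eta\Psi_u$. The case $s=\ell>0$ follows by reflection. ∎

### 4.3. The case of no prior information, and the value of having some

When $(\ell,u)=(0,K)$ there is only one split, so a single procedure is nearly optimal for every number of signals.

**Corollary 4.7.** *In the Brownian model with $\alpha+\beta\le1/16$, let*

$$
\Psi_s=s\log\frac{K-s+1}\alpha+(K-s)\log\frac{s+1}\beta .
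$$

*The rule of Section 3.2 with $(\ell,u)=(0,K)$ satisfies, for all $0\le s\le K$,*

$$
(1-3\varepsilon)\Psi_s\le N_s^*(\mathcal P_{0,K})\le N_s\le(1+16\varepsilon)\Psi_s.
$$

For general bounds we may optimize the split for one size at a time.

**Corollary 4.8.** *In the Brownian model with $\alpha=\beta$ and $\eta\le1/16$, the ratio of $N_s^*(\mathcal P_{\ell,u})$ to expression (3), for free $s$, lies in $[1-3\eta,1+16\eta]$. The same holds for its ratio to expression (2) when $s=u<K$.*

*Proof.* For free $s$, the split $(0,0)$ minimizes $\Psi_s$ and gives (3). For $s=u<K$, the split $(0,\alpha)$ minimizes $\Psi_u$ and gives (2), by (5) and $r_u<1$. Apply Theorem 4.6. ∎

*Remark.* Suppose $1\le s\le K/2$. Comparing (3) with (2), an upper bound that happens to be attained saves about $\log(1/\alpha)$ per noise stream. Comparing (2) with (1), knowing in advance that it is attained saves only a further

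$$
H_s-\log s+\log\frac{K-s+1}{K-s}
$$

per signal. This does not depend on $\alpha$, and it tends to Euler's constant $0.577\ldots$ as $s$ grows.

*Remark.* The trade-off in Theorem 4.6 cannot be avoided. Fix $K$ and $\ell+2\le u<K$, and let $\alpha=\beta\to0$. Consider procedures within $o(1)$ of optimal at size $u$, and the splits that Theorem 4.6 assigns to them. The excess of $\Phi_u(\alpha,\rho_u)$ over (2) is a nonincreasing function of $\rho_u/\alpha$ alone, and it is positive below $r_u$. Hence $\liminf\rho_u/\alpha\ge r_u$. At size $u-1$, such procedures therefore exceed the optimum by at least

$$
(K-u+1)\log\frac{(u+1)(K-u+1)}{K+1}-o(1).
$$

### 4.4. Observations in discrete time

**Corollary 4.9.** *Suppose that the observations in each stream are i.i.d. and that both Kullback–Leibler numbers equal $D\in(0,\infty)$. Then the lower bounds in Theorems 4.4 and 4.6 hold unchanged. Randomized versions of the proposed rules have the same error control and satisfy the upper bounds with an additional term. This term is $DK$ for a Gaussian mean shift, and $2BK$ if the log-likelihood ratio of one observation is bounded by $B$ in absolute value.*

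*Proof.* The lower bounds follow from Theorem 4.3. Gaussian data can be interpolated by independent Brownian bridges. Running the rule on the interpolated paths requires at most one extra observation per stream.

In the bounded case, the law of the one-step likelihood ratio under noise has mean one. As in Skorokhod's embedding, it is a mixture of mean-one laws on at most two points of $[e^{-B},e^B]$. Stop a Brownian likelihood ratio when it reaches one of two points drawn from this mixture. Its endpoint has the required law under noise, and by a change of measure also under signal.

The endpoint is sufficient, so the conditional law of the stopped path given the endpoint is the same under both hypotheses. We can therefore simulate one such path from each observation. Concatenating these paths gives a Brownian stream, on which we run the rule, reading a new observation only when it is needed. The log-likelihood ratio of the observations read is always within $2B$ of the simulated position. So (9) holds with $2BK$ added. ∎

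## 5. Numerical illustration

We evaluate (1)–(3) for $K=10$ and $D=1/8$, the parameters used by Song and Fellouris (2017), with $\alpha=\beta=10^{-6}$. The entries are expected total sampling times in the Brownian model. First-order approximations are in parentheses.

| Signals $s$ | Number known | Upper bound $u=s$ | No information |
|---|---|---|---|
| 1 | 192.1 (110.5) | 200.9 (110.5) | 1173.6 (1105.2) |
| 3 | 463.3 (331.6) | 484.1 (331.6) | 1232.8 (1105.2) |
| 5 | 681.4 (552.6) | 715.6 (552.6) | 1248.6 (1105.2) |

No simulation is involved. Up to rounding, Theorem 4.4 and Corollary 4.7 guarantee that the entries for a known number and for no information are within $0.01\%$ of the true optimum. Corollary 4.8 guarantees $2.3\%$ for the remaining column. Even at this error level, the first-order approximation can miss more than $40\%$ of the optimal sample size.

## 6. Conclusions

For identical Brownian streams that can be paused and resumed, we determined the optimal expected total sample size under both familywise error constraints, with exact, partial or no knowledge of the number of signals. The relative error is polynomially small in the error levels and does not depend on the number of streams. The corresponding information bounds hold for arbitrary independent streams with locally equivalent laws.

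We have not shown that the proposed rules are exactly optimal, nor that the rate $\sqrt{\alpha+\beta}$ is the best possible. If a stream cannot be resumed once it is interrupted, our lower bounds still apply but our procedures do not. In discrete time there remains an overshoot term of constant order per stream, whose exact value is an open problem.

## Appendix: Two lemmas

**Lemma A.1.** *Let $\mathsf Ee^{-X}\le1$ and $\mathsf P(G^c)\le\epsilon\le1/e$. Then $\mathsf E[X^-;G^c]\le\epsilon(1+\log(1/\epsilon))$. If in addition $\mathsf E[e^{-X};G]\le e^{-c}$ for some $c\ge\log(1/\epsilon)$, then $\mathsf EX\ge(1-3\epsilon)c$.*

*Proof.* By Markov's inequality, $\mathsf E[X^-;G^c]\le\int_0^\infty(\epsilon\wedge e^{-x})\,dx$, which is the first claim. With $q=\mathsf P(G^c)$, Jensen's inequality on $G$ and on $G^c$ gives

$$
\mathsf EX\ge(1-q)(c+\log(1-q))+q\log q\ge(1-\epsilon)c-\epsilon-\epsilon\log(1/\epsilon).
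$$

The second claim follows since $c\ge\log(1/\epsilon)\ge1$. ∎

**Lemma A.2.** *Consider $s\ge1$ Brownian signals with overall minimum $-Y$, and a nonincreasing Lipschitz function $f$ on $[0,\infty)$. Let $M_f$ be the supremum of those $v>0$ for which there is a $y>0$ such that $v<f(y)$ and every signal reaches $v$ before $-y$. Put $M_f=0$ if there is no such $v$. Then*

$$
\mathsf E(M_f-f(Y)^+)^+\le s\int_{\{f>0\}}|f'(y)|\,e^{-f(y)-y}\,dy.
$$

*Proof.* The left side equals $\int_0^\infty\mathsf P(f(Y)<w<M_f)\,dw$. Only $w$ strictly between $\inf f$ and $f(0)$ contribute. For such $w$, let $y_w=\inf\{y:f(y)\le w\}$.

If $w<M_f$, then every signal reaches $w$ before $-y_w$. If also $f(Y)<w$, then some signal reaches $-y_w$ afterwards. By the strong Markov property and a union bound, this has probability at most $se^{-w-y_w}$. The substitution $w=f(y)$ completes the proof. ∎

## References

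Aumann, R. J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* **54**, 159–180.

Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. *J. Statist. Plann. Inference* **153**, 100–114.

Cohen, K. and Zhao, Q. (2015). Active hypothesis testing for anomaly detection. *IEEE Trans. Inform. Theory* **61**, 1432–1450.

De, S. K. and Baron, M. (2012). Step-up and step-down methods for testing multiple hypotheses in sequential experiments. *J. Statist. Plann. Inference* **142**, 2059–2070.

Ernst, P. A., Rogers, L. C. G. and Zhou, Q. (2020). When is it best to follow the leader? *Stochastic Process. Appl.* **130**, 3394–3407.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33**, 847–856.

[FTL] Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

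Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* **60**, 7862–7873.

Rodman, L. (1978). On the many-armed bandit problem. *Ann. Probab.* **6**, 491–498.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73**, 751–754.

Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. *Electron. J. Stat.* **11**, 338–363.

Tsopelakos, A. and Fellouris, G. (2023). Sequential anomaly detection under sampling constraints. *IEEE Trans. Inform. Theory* **69**, 8126–8146.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* **16**, 117–186.

Xing, Y. and Fellouris, G. (2025). Asymptotically optimal sequential multiple testing with asynchronous decisions. *Bernoulli* **31**. arXiv:2304.09923.

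Xing, Y. and Fellouris, G. (2026). Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.

Zigangirov, K. Sh. (1966). On a problem in optimal scanning. *Theory Probab. Appl.* **11**, 294–298.
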